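\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{The sharp phase transition of order $p$ quantum Wasserstein distances between random states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport extends Nielsen's complexity metric from pure to mixed states. Beatty and Stilck Fran\c{c}a showed that the resulting distance between two random $n$-qubit states, each induced by an environment of $cn$ qubits, is exponentially large for $c<1$ and exponentially small in expectation for $c>9$. In this work, we locate the transition exactly, for every order $1\le p\le\infty$. It occurs when the environment dimension is $\lambda_*\approx0.592$ times the system dimension. In particular, the distance is exponential with $n-1$ environment qubits and at most polynomial with $n$. Below the threshold we find the exact exponential rate, together with the leading constant for $p\ge2$ and penalty parameters up to $2^{(3-\epsilon)n}$. For every $c>1$ we show that the distance is $2^{-(c-1)n/2}/n$ up to absolute constants. Finally, we interpret the threshold in terms of classical-quantum sources.
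\end{abstract}

\tableofcontents

\section{Introduction}

Optimal transport turns a geometry on points into a geometry on probability measures, and its quantum versions have become useful tools for comparing many-body states~\cite{DMTL,TP}. The construction of Beatty and Stilck Fran\c{c}a~\cite{BSF} starts from any metric $d$ on pure states and produces a distance $W_p^d$ of any order $p$. When $d$ is Nielsen's complexity metric~\cite{Nie,NDGD}, the resulting $W_p^C$ measures how hard it is to turn an ensemble for one mixed state into an ensemble for another.

The main application in~\cite{BSF} is a phase transition. Let $\rho,\sigma$ be independent random states in dimension $D=2^n$, induced by an environment of dimension $s=2^{cn}$. They prove that $W_1^C(\rho,\sigma)\ge2^{(1/3-o(1))n}$ with high probability when $c<1$. They also prove that it is exponentially small with high probability when $c>7$, and in expectation when $c>9$. This leaves open where the transition lies and how large the distance is on either side.

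In this work, we answer both questions (Theorem~\ref{thm:main}). The transition takes place on the much finer scale of the ratio $\lambda=s/D$. Let $f(\lambda)$ be the limiting root fidelity of $\rho$ with the maximally mixed state, and let $\lambda_*\approx0.592$ solve $f(\lambda_*)^2=1/2$. For $\lambda<\lambda_*$, orders $2\le p\le\infty$ and penalty parameter $D^2\le q\le D^{3-\epsilon}$, we show that
\[
W_p^C(\rho,\sigma)=\Big(2\arccos f(\lambda)-\frac\pi2+o(1)\Big)\sqrt{\frac{2q}{D}} .
\]
The order of magnitude is the same for $p<2$, and for $q\ge D^3$ the distance saturates at $D^{1-o(1)}$. As soon as $\lambda>\lambda_*$, the distance is at most polynomial in $n$. Once $\lambda$ exceeds an absolute constant, we have
\[
W_p^C(\rho,\sigma)\asymp\frac1n\sqrt{\frac Ds}
\]
for all $p$ and $q$.

The upper bound of~\cite{BSF} leaves the common part of $\rho$ and $\sigma$ in place and moves the rest at an exponential price. Near the threshold a constant fraction of the mass has to move, so we need plans in which every move is cheap. We build these from unitary designs. The construction works for all pairs of states, random or not, whose eigenvalues are $O(1/D)$ and whose fidelities with the maximally mixed state sum to at least $1+\epsilon$.

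\section{Basic concepts and notation}

\subsection{Quantum information framework}

We work on $\mathcal H=(\mathbb C^2)^{\otimes n}$ with $n\ge2$ and $D=2^n$. We write $\tr=\Tr/D$, and $\norm\cdot$, $\norm\cdot_2$, $\norm\cdot_1$ for the operator, Hilbert--Schmidt and trace norms. Pure states are unit vectors up to phase, and $\angle(\psi,\varphi)=\arccos|\ip\psi\varphi|$. For a unitary $U$ we put $B_U=U^\dagger BU$.

\begin{defn}
A \textbf{random induced state} with environment dimension $s$ is the marginal on $\mathcal H$ of a Haar-random pure state on $\mathcal H\otimes\mathbb C^s$. Equivalently, it is $GG^\dagger/\norm G_2^2$ for a $D\times s$ matrix $G$ of independent standard complex Gaussians. We write $\lambda=s/D$.
\end{defn}

The letter $C$ denotes absolute constants which may change between occurrences. An event holds \textbf{with overwhelming probability} (w.o.p.) if it has probability at least $1-e^{-\gamma D}$ for all large $n$. Here $\gamma>0$, the meaning of `large', and all $o(1)$ terms depend only on those parameters which have been declared fixed.

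\subsection{Random matrices}

Besides the Marchenko--Pastur law, we use the following published results.

\begin{itemize}
\item[(R1)] \emph{Concentration}~\cite{AS,Mec}. If $F$ is real and $\Lambda$-Lipschitz on $(\mathcal U(D),\norm\cdot_2)$ or on the unit sphere of $\mathbb C^D$, then $\mathbb P[|F-\E F|\ge t]\le2e^{-Dt^2/(C\Lambda^2)}$ under the Haar measure. For standard Gaussian vectors the same holds without the factor $D$. Also, $\norm{GG^\dagger-sI}\le C(\sqrt{Ds}+D)$ w.o.p.
\item[(R2)] \emph{The Weingarten formula}~\cite{CS}. For Haar $U$, the mean of $\Tr[(B_1)_UA_1\cdots(B_k)_UA_k]$ is a sum of $k!^2$ terms. Each is a coefficient $O_k(D^{-k})$ times a product of traces of words, in which every $A_i$ and every $B_i$ appears exactly once in total.
\item[(R3)] \emph{Strong asymptotic freeness}~\cite[Theorem 1.4]{CM}. Fix a power of two $m$ and real diagonal $m\times m$ matrices $a_1,a_2$. For Haar $U$, the least eigenvalue of $a_1\otimes I_{D/m}+(a_2\otimes I_{D/m})_U$ converges almost surely to the bottom of the spectrum of $a_1+a_2$ in the reduced free product of two copies of $\mathbb C^m$ with the uniform trace.
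\item[(R4)] \emph{Designs}~\cite[Theorem 5]{BHH}. There are an absolute constant $C_0$ and a distribution $\nu$ on circuits of $n^{C_0}$ two-qubit gates with the following property. Every monomial of the same degree $k\le2n^2$ in the entries of $U$ and in those of $\bar U$ has $\nu$-mean within $2^{-n^4}$ of its Haar mean.
\end{itemize}

We will twice need a standard consequence of (R1).

\begin{lemma}\label{lem:twirl}
Let $\Delta$ be a random traceless Hermitian matrix whose law is invariant under unitary conjugation, and let $\Pi$ be a deterministic projector of rank at most $k$, where $k\ge1$. Let $\Psi$ be a self-adjoint linear map on Hermitian matrices with $\norm{\Psi(\proj v)}_2\le1$ for all unit $v$. Then $\norm{\Pi\Psi(\Delta)\Pi}\le C\sqrt{k/D}\,\norm\Delta$ with probability at least $1-e^{-k}$.
\end{lemma}
\begin{proof}
Condition on the spectrum, so that $\Delta=(\Delta_0)_U$ with $U$ Haar. The function $\ip v{\Psi(\Delta)v}=\Tr[\Psi(\proj v)\Delta]$ has mean zero and is $2\norm\Delta$-Lipschitz in $U$. Apply (R1) and a union bound over a $1/4$-net, of size at most $9^{2k}$, of unit vectors in the range of $\Pi$.
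\end{proof}

\section{Motivations and definitions}

We first recall the distances of~\cite{BSF}.

\begin{defn}
A \textbf{transport plan} from $\rho$ to $\sigma$ is a countable family $\{(w_j,\psi_j,\varphi_j)\}$ with $w_j>0$, $\sum_jw_j\proj{\psi_j}=\rho$ and $\sum_jw_j\proj{\varphi_j}=\sigma$. For a metric $d$ on pure states, $W_p^d(\rho,\sigma)$ is the infimum over plans of $(\sum_jw_jd(\psi_j,\varphi_j)^p)^{1/p}$, or of $\sup_jd(\psi_j,\varphi_j)$ when $p=\infty$.
\end{defn}

These distances are nondecreasing in $p$. We also use plans between positive operators of equal trace.

\begin{defn}
Let $q\ge4^n$. Split a traceless Hamiltonian as $H=H_P+H_Q$, where $H_P$ collects the Pauli strings of weight at most two, and put $|H|^2=\tr H_P^2+q\tr H_Q^2$. The \textbf{complexity metric} $d_C(\psi,\varphi)$ is the least value of $\int|H(t)|\,dt$ over evolutions taking $\psi$ to $\varphi$. We write $W_p^C=W_p^{d_C}$ and $\kappa=\sqrt{2q/D}$.
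\end{defn}

To see what should govern the transition, suppose that $\rho$ and $\sigma$ are maximally mixed on random subspaces of dimensions $D\cos^2\alpha$ and $D\cos^2\beta$. These subspaces intersect when $\alpha+\beta<\pi/2$, and otherwise the least angle between them is close to $\alpha+\beta-\pi/2$. For general spectra, the role of the relative dimension will be played by the fidelity with $I/D$.

\begin{defn}
The \textbf{angle} of a state and the \textbf{excess angle} of a pair of states are
\[
\alpha(\rho)=\arccos\tr\sqrt{D\rho},\qquad\Theta(\rho,\sigma)=\alpha(\rho)+\alpha(\sigma)-\frac\pi2 .
\]
\end{defn}

\subsection{Other approaches}

Later work on $W_p^d$ has concentrated on its metric properties. Borsoni~\cite{Bor} studies its metric envelope, and Miller~\cite{Mil} proves the triangle inequality for the trace distance at $p=2$. We know of no earlier improvement to the random-state bounds of~\cite{BSF} for $W_p^C$.

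For random pure states, Brown~\cite{Bro} uses curvature comparison to bound $d_C$ from below at the exponential scale $\min\{\sqrt D,\sqrt{q/D}\}$. Fang~\cite{Fang} finds the sharp typical distance on the unitary group in a window of penalties. Neither treats mixed states. The case $s=1$ of our theorem gives the scale $\min\{D,\sqrt{q/D}\}$, with the leading constant when $q\le D^{3-\epsilon}$.

Transitions at half the system size are known for the cost of approximately preparing a single reduced state~\cite{FHKM,HS,CNRW}. These do not bound $W_p^C$, for which the marginals must be matched exactly. Nor can we pass through the maximally mixed state. Applying a uniformly random Pauli string shows that $W_\infty^C(\rho,I/D)\le\frac\pi2\sqrt n$ for every $\rho$, so the triangle inequality for $W_p^C$ fails by an exponential factor. Our result is closer in form to the entanglement thresholds for induced states~\cite{ASY}.

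\section{General properties}\label{sec:general}

This section collects tools which do not depend on the metric. For a compact set $\mathcal R$ of pairs of pure states, let $\mathcal K(\mathcal R)$ be the convex hull of the pairs $(\proj\psi,\proj\varphi)$ with $(\psi,\varphi)\in\mathcal R$. It consists of the pairs of states joined by a finite plan supported in $\mathcal R$. By Carath\'eodory's theorem it is compact, so it is closed under taking expectations.

The first lemma equalises the angles in a plan, in the manner of Uhlmann's flat roofs~\cite{Uhl}.

\begin{lemma}\label{lem:flat}
Let $X,Y$ be $D\times D$ matrices with $\norm X_2=\norm Y_2=1$ and $\operatorname{Re}\Tr X^\dagger Y=\cos\theta$, where $\theta\in[0,\pi]$. There is a finite plan from $XX^\dagger$ to $YY^\dagger$ all of whose pairs are at angle at most $\theta$.
\end{lemma}
\begin{proof}
The matrices $M_1=X^\dagger X-Y^\dagger Y$ and $M_2=\frac12(X^\dagger Y+Y^\dagger X)-\cos\theta\,X^\dagger X$ are Hermitian and traceless. Every traceless matrix has zero diagonal in some orthonormal basis~\cite{Fil}. In such a basis $\{e_j\}$ for $M_1+iM_2$ we have $\norm{Xe_j}=\norm{Ye_j}$ and $\operatorname{Re}\ip{Xe_j}{Ye_j}=\cos\theta\,\norm{Xe_j}^2$. Normalising the nonzero pairs $(Xe_j,Ye_j)$ gives the plan.
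\end{proof}

The second shows that leftover mass can be absorbed in superposition, which matters for $p=\infty$.

\begin{lemma}\label{lem:absorb}
Let $\{(w_j,\psi_j,\varphi_j)\}$ be a finite plan between states $\rho'$ and $\sigma'$. Suppose that states $\rho,\sigma$ satisfy $\rho\ge(1-\eta)\rho'$ and $\sigma\ge(1-\eta)\sigma'$ with $0<\eta<1$. Then there is a plan from $\rho$ to $\sigma$ in which every pair $(\psi,\varphi)$ has $\angle(\psi,\psi_j),\angle(\varphi,\varphi_j)\le\arcsin\sqrt\eta$ for some $j$.
\end{lemma}
\begin{proof}
Write $\rho=(1-\eta)\rho'+\eta\rho''$ and $\sigma=(1-\eta)\sigma'+\eta\sigma''$, and take any plan $\{(w'_k,\chi_k,\omega_k)\}$ from $\rho''$ to $\sigma''$. For each $(j,k)$ choose the phases of $\chi_k,\omega_k$ so that $\operatorname{Re}\ip{\psi_j}{\chi_k}=\operatorname{Re}\ip{\varphi_j}{\omega_k}=0$. Give weight $w_jw_k'/2$ to each of the two pairs of unit vectors
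\[
\big(\sqrt{1-\eta}\,\psi_j\pm\sqrt\eta\,\chi_k,\ \sqrt{1-\eta}\,\varphi_j\pm\sqrt\eta\,\omega_k\big).
\]
The cross terms cancel, so the marginals are $\rho$ and $\sigma$.
\end{proof}

\subsection{Dual picture}

A separation argument turns approximate marginals into exact ones. Write $\rho'\approx_r\rho$ if $(1-r)\rho\le\rho'\le(1+r)\rho$, and use the same notation componentwise for pairs.

\begin{lemma}\label{lem:exact}
Let $0<r<1$. Suppose that for every pair of states $(\rho_1,\sigma_1)\approx_r(\rho,\sigma)$ there is $(\rho_2,\sigma_2)\in\mathcal K(\mathcal R)$ with $(\rho_2,\sigma_2)\approx_{r/4}(\rho_1,\sigma_1)$. Then $(\rho,\sigma)\in\mathcal K(\mathcal R)$.
\end{lemma}
\begin{proof}
Otherwise some linear functional $\phi$ is strictly smaller on $\mathcal K(\mathcal R)$ than at $(\rho,\sigma)$. Let $\mathcal B$ be the compact symmetric set of traceless Hermitian pairs $(E,F)$ with $\pm E\le r\rho$ and $\pm F\le r\sigma$. Let $\phi$ attain its maximum $m\ge0$ on $\mathcal B$ at $(E,F)$, and put $(\rho_1,\sigma_1)=(\rho+E,\sigma+F)$. Since $\rho_1\le2\rho$ and $\sigma_1\le2\sigma$, we have $(\rho_2-\rho_1,\sigma_2-\sigma_1)\in\frac12\mathcal B$. Hence $\phi(\rho_2,\sigma_2)\ge\phi(\rho,\sigma)+m/2$, a contradiction.
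\end{proof}

The observables which certify our lower bound come from the next inequality, which also drives the upper bound. It is a uniform finite-dimensional form of the familiar $R$-transform bound on the edge of a free convolution; compare~\cite{Haa,Leh}.

\begin{lemma}\label{lem:edge}
Fix $0<\delta<1$. If $A,B$ are positive definite with $\tr A^{-1},\tr B^{-1}\le1-\delta$ and $U$ is Haar, then $A+B_U\ge I$ w.o.p.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:edge}.
\end{proof}

\section{Special instances}

\subsection{Complexity geometry}

We begin with the elementary bounds
\begin{equation}\label{eq:basic}
\frac{\angle(\psi,\varphi)}{3n}\le d_C(\psi,\varphi)\le\min\{\kappa\,\angle(\psi,\varphi),\ CD\}.
\end{equation}
There are at most $9n^2/2$ Pauli strings of weight one or two, so Cauchy--Schwarz gives $\norm H\le\norm{H_P}+\norm{H_Q}_2\le3n|H|$. This proves the lower bound. A rotation by $\theta$ in a plane has a generator with $\Tr H^2=2\theta^2$, so $|H|\le\kappa\theta$. Finally, a two-qubit gate has length at most $\pi$, and $CD$ gates prepare any state~\cite{SBM}.

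The next lemma says that, up to a small set of unitaries, the bound $\kappa\angle$ cannot be beaten. The idea of discarding $H_Q$ is from~\cite{NDGD}.

\begin{lemma}\label{lem:net}
For $1\le\ell\le D$ there is a set $\mathcal N_\ell$ of unitaries with $\log|\mathcal N_\ell|\le\ell\,2^{o(n)}$ such that, whenever $d_C(\psi,\varphi)\le\ell$, some $V\in\mathcal N_\ell$ satisfies
\[
\angle(V\psi,\varphi)\le\frac{d_C(\psi,\varphi)}\kappa+\frac2D,\qquad\frac{\norm{V-I}_2}{\sqrt D}\le d_C(\psi,\varphi)+\frac1D .
\]
\end{lemma}
\begin{proof}
Let $H(t)$ generate a minimising path $U(t)$, $t\in[0,1]$, and let $H_P(t)$ generate $V(t)$. The state $V(t)^\dagger U(t)\psi$ evolves under $V^\dagger H_QV$. Its angular speed is at most half the spread of the spectrum of $H_Q$, hence at most $\norm{H_Q}_2/\sqrt2\le|H|/\kappa$. So $\angle(V(1)\psi,\varphi)\le d_C(\psi,\varphi)/\kappa$. Also $\norm{V(1)-I}_2\le\int\norm{H_P}_2\le\sqrt D\,d_C(\psi,\varphi)$. It remains to approximate all possible $V(1)$ to within $1/D$ in operator norm.

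Cut the path into $m=\lceil3n\ell\rceil$ pieces with $\int\norm{H_P}\le1$ on each, and let $\mathcal V$ be the set of all unitaries generated by such pieces. Put $\eta=1/(mD)$ and $k=\lceil3n/\log_2n\rceil$. Truncating the Dyson series of an element of $\mathcal V$ at order $k$ causes an error of at most $1/k!=2^{-(3-o(1))n}\le\eta/4$. The truncation has norm at most $2$ and lies in the span of the Pauli strings of weight at most $2k$, which has dimension $M\le(3en/2k)^{2k}=2^{o(n)}$.

An $\eta$-separated subset of $\mathcal V$ has $\eta/2$-separated truncations, so by comparing volumes it has at most $(1+8/\eta)^{2M}$ elements. Let $\mathcal N_\ell$ consist of all products of $m$ elements of a maximal such subset.
\end{proof}

\subsection{States in random relative position}

As in~\cite{BSF}, the lower bound uses a union bound over cheap unitaries. Separating the supports is not enough here, since they intersect for $\lambda>1/2$.

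\begin{prop}\label{prop:lower}
Fix $0<\epsilon<1$ and let $q\le D^{3-\epsilon}$. Let $\rho,\sigma_0$ be states with $\Theta=\Theta(\rho,\sigma_0)>\epsilon$, and let $\sigma=(\sigma_0)_U$ for Haar $U$. Then w.o.p.
\[
W_2^C(\rho,\sigma)\ge\kappa(\Theta-\epsilon),\qquad W_1^C(\rho,\sigma)\ge\tfrac2\pi\,\kappa(\Theta-\epsilon)^2 .
\]
\end{prop}
\begin{proof}
Put $\alpha_0=\alpha(\rho)-\epsilon/4$, $\beta_0=\alpha(\sigma)-\epsilon/4$ and $\theta_0=\alpha_0+\beta_0-\pi/2=\Theta-\epsilon/2$, all of which are positive. With $2\delta=1-\cos(\epsilon/4)$ we have $\cos\alpha_0\ge\cos\alpha(\rho)+2\delta$, and likewise for $\beta_0$. Define
\[
a=\frac{\sqrt{D\rho}+\delta}{\cos\alpha_0},\qquad b=\frac{\sqrt{D\sigma}+\delta}{\cos\beta_0},\qquad z=\frac{\cos\alpha_0\cos\beta_0}{\sin\theta_0}\ge\sin^2\frac\epsilon4 .
\]
Then $\tr a,\tr b\le1-\delta$, while $\Tr\rho a^{-1}\le\cos^2\alpha_0$ and $\Tr\sigma b^{-1}\le\cos^2\beta_0$.

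Take $\ell=\pi\kappa/2$, which bounds the diameter and has $\log|\mathcal N_\ell|=o(D)$. By Lemma~\ref{lem:edge} and a union bound, w.o.p.\ every $V\in\mathcal N_\ell$ satisfies $(1+z)(1+za)^{-1}+V^\dagger b^{-1}V\ge I$. This rearranges to
\[
V^\dagger(z+b^{-1})V\ge z(1+z)(z+a^{-1})^{-1},
\]
so by Cauchy--Schwarz all $\psi,\varphi$ satisfy
\[
|\ip{V\psi}\varphi|^2\le\frac{\ip\psi{(z+a^{-1})\psi}\,\ip\varphi{(z+b^{-1})\varphi}}{z(1+z)} .
\]
Given a plan, choose $V_j$ for the $j$th pair by Lemma~\ref{lem:net} and put $\theta_j=\angle(V_j\psi_j,\varphi_j)$. A second use of Cauchy--Schwarz gives
\[
\Big(\sum_jw_j\cos\theta_j\Big)^2\le\frac{(z+\cos^2\alpha_0)(z+\cos^2\beta_0)}{z(1+z)}=\cos^2\theta_0 .
\]
The equality follows from $1+z=\sin\alpha_0\sin\beta_0/\sin\theta_0$, from $z+\cos^2\alpha_0=\cos\alpha_0\sin\alpha_0\cot\theta_0$, and from the same identity for $\beta_0$.

The function $t\mapsto\cos\sqrt t$ is convex and decreasing on $[0,\pi^2/4]$, so $\sum_jw_j\theta_j^2\ge\theta_0^2$. As $\theta_j\le d_C(\psi_j,\varphi_j)/\kappa+2/D$, Minkowski's inequality gives the first claim. The second follows because $d_C^2\le\frac\pi2\kappa\,d_C$.
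\end{proof}

\subsection{States with bounded spectrum}

The matching upper bound needs no randomness in the states. Let $\mathcal C_n$ be the set of circuits of $n^{C_0}$ two-qubit gates, with $C_0$ as in (R4). The following lemma is our main construction.

\begin{lemma}\label{lem:key}
Fix $\epsilon,\eta\in(0,1)$ and $L\ge1$, and let $n$ be large. Suppose that $0\le x,y\le L$ satisfy $\tr x^2=\tr y^2=1$ and $\arccos\tr x+\arccos\tr y\le\pi/2-\epsilon$. Then there are a random $U\in\mathcal C_n$ and bounded random matrices $R,S$ such that $UxR=yS$ and, for every unit vector $v$,
\begin{equation}\label{eq:key}
\E\big|\ip v{RR^\dagger v}-1\big|\le\eta,\qquad\E\big|\ip v{SS^\dagger v}-1\big|\le\eta .
\end{equation}
\end{lemma}
\begin{proof}
Both $R$ and $S$ are explicit rational functions of $x$, $y$ and $U$. The formulas and estimates are given in Appendix~\ref{app:key}.
\end{proof}

\begin{prop}\label{prop:upper}
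Fix $0<\epsilon<1$ and $L\ge1$, and let $n$ be large. The following hold for all states $\rho,\sigma\le LI/D$, with $\Theta=\Theta(\rho,\sigma)$.
\begin{enumerate}
\item If $\Theta\le-\epsilon$, there is a plan from $\rho$ to $\sigma$ in which every pair is $(\psi,U\psi)$ for some $U\in\mathcal C_n$. In particular $W_\infty^C(\rho,\sigma)\le\pi n^{C_0}$.
\item In all cases, $W_\infty^C(\rho,\sigma)\le\kappa(\max\{\Theta,0\}+\epsilon)$.
\end{enumerate}
\end{prop}
\begin{proof}
For the first part let $\mathcal R=\{(\psi,U\psi):U\in\mathcal C_n\}$. If $\rho_1\approx_r\rho$ then $\cos\alpha(\rho_1)\ge\sqrt{1-r}\cos\alpha(\rho)$. So for some $r=r(\epsilon)\in(0,1)$, all pairs of states $(\rho_1,\sigma_1)\approx_r(\rho,\sigma)$ have $\Theta(\rho_1,\sigma_1)\le-\epsilon/2$. Apply Lemma~\ref{lem:key} to $x=\sqrt{D\rho_1}$ and $y=\sqrt{D\sigma_1}$ with $\eta=r/12$, and put
\[
\rho_2=\frac{x\,\E[RR^\dagger]\,x}Z,\qquad\sigma_2=\frac{y\,\E[SS^\dagger]\,y}Z,\qquad Z=\E\norm{xR}_2^2=\E\norm{yS}_2^2 .
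\]
Since $U$ maps each column of $xR$ to the corresponding column of $yS$, we have $(\rho_2,\sigma_2)\in\mathcal K(\mathcal R)$. By~\eqref{eq:key}, each of $\E RR^\dagger$, $\E SS^\dagger$ and $Z/D$ lies between $1-\eta$ and $1+\eta$. Hence $(\rho_2,\sigma_2)\approx_{r/4}(\rho_1,\sigma_1)$, and Lemma~\ref{lem:exact} applies.

For the second part we may assume $\Theta>-\epsilon/2$, by the first part and $n^{C_0}=o(\kappa)$. Write $x=\sqrt{D\rho}$, $y=\sqrt{D\sigma}$, $\alpha=\alpha(\rho)$ and $\beta=\alpha(\sigma)$. Choose $\alpha'\in[0,\alpha]$ and $\beta'\in[0,\beta]$ with $\alpha'+\beta'=\pi/2-\epsilon/2$. Move $x$ towards $I$ along a great circle by setting
\[
x'=\frac{\sin(\alpha-\alpha')\,I+\sin\alpha'\,x}{\sin\alpha},
\]
or $x'=I$ if $\alpha=0$. Then $0\le x'\le1+\sqrt L$, $\tr x'^2=1$, $\tr x'=\cos\alpha'$ and $\tr xx'=\cos(\alpha-\alpha')$. Define $y'$ in the same way, and apply Lemma~\ref{lem:key} to $x',y'$ with a small $\eta=\eta(\epsilon)$.

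For $M\ge0$, \eqref{eq:key} gives $\E|\tr MRR^\dagger-\tr M|\le\eta\tr M$. So on an event $\mathcal G$ of probability at least $1-6\sqrt\eta$, we have $|\tr MRR^\dagger-\tr M|\le\sqrt\eta$ for $M=x^2,xx',x'^2$, together with the three corresponding bounds for $y,y',S$. On $\mathcal G$, if $\eta$ is small enough, the Euclidean angle between the matrices $xR$ and $x'R$ is at most $\alpha-\alpha'+\epsilon/8$. Similarly, that between $yS$ and $y'S$ is at most $\beta-\beta'+\epsilon/8$. As $Ux'R=y'S$, the angle between $UxR$ and $yS$ is at most $\Theta+3\epsilon/4$.

Apply Lemma~\ref{lem:flat} to the normalisations of $UxR$ and $yS$, and undo $U$ on the first state of each pair. Averaging over $\mathcal G$ gives a finite plan, all of whose pairs have $d_C\le\pi n^{C_0}+\kappa(\Theta+3\epsilon/4)$, between
\[
\rho'=\E\Big[\frac{xRR^\dagger x}{\norm{xR}_2^2}\,\Big|\,\mathcal G\Big]\le\frac{1+\eta}{(1-6\sqrt\eta)(1-\sqrt\eta)}\,\rho
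\]
and the analogous state $\sigma'$. For small $\eta$, Lemma~\ref{lem:absorb} and~\eqref{eq:basic} convert this into a plan from $\rho$ to $\sigma$ while adding at most $\kappa\epsilon/8$ to each distance.
\end{proof}

\subsection{States close to the maximally mixed state}

For nearby states we can attain the speed limit in~\eqref{eq:basic} up to a constant. The plan uses Ising Hamiltonians which have operator norm one but length of order $1/n$.

\begin{prop}\label{prop:near}
Let $(\rho,\sigma)$ be a random pair of states whose law is invariant under simultaneous unitary conjugation, and put $\Delta=D(\sigma-\rho)$. With probability at least $1-e^{-D}$, if $\rho\ge I/(2D)$ and $\norm\Delta\le1/C$, then $W_\infty^C(\rho,\sigma)\le C\norm\Delta/n$.
\end{prop}
\begin{proof}
Let $\mathcal S$ be the set of $M=n(n+1)/2$ Pauli strings $\mathsf Z_i$ and $\mathsf Z_i\mathsf Z_j$, $i<j$. Put $\Phi(X)=M^{-1}\sum_{P\in\mathcal S}PXP$, which is a contraction in operator norm, and $\mathcal L_{\mathsf Z}=\mathrm{id}-\Phi$. For a computational basis vector $u$ we have
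\[
\Phi(X)u=h_uXu,\qquad h_u=\frac1M\sum_{P\in\mathcal S}\ip u{Pu}P,\qquad|h_u|=M^{-1/2}.
\]
Thus $X'=e^{it\Phi}(X)$ has columns $e^{ith_u}Xu$. These give a plan from $XX^\dagger$ to $X'X'^\dagger$ whose pairs have $d_C\le|t|/\sqrt M$.

Let $0<t\le1/2$, let $T$ be Hermitian with $\norm T\le1$, and put $T'=e^{it\Phi}(T)$. Evolve $I+iT$ for time $t$ to $e^{it}I+iT'$, and evolve $T'$ for time $-t$ back to $T$. The union of these two plans starts from $I+T^2+T'T'^\dagger\le5I$. In the difference between its endpoint and its starting point the quadratic terms cancel, leaving exactly
\[
ie^{-it}T'-ie^{it}T'^\dagger=2\sin(t\mathcal L_{\mathsf Z})(T).
\]
The same construction with Pauli $\mathsf X$ in place of $\mathsf Z$ gives a map $\mathcal L_{\mathsf X}$.

Suppose that $Y\ne0$ is Hermitian, $(\mathcal L_{\mathsf Z}+\mathcal L_{\mathsf X})(Y)=\Delta$ and $t=20\norm Y\le1/2$. The function $\chi(z)=z/\sin z$ has nonnegative Taylor coefficients and $\chi(1)<2$, while $t\mathcal L_{\mathsf Z}$ is a contraction. Hence $T_{\mathsf Z}=\frac{10}t\chi(t\mathcal L_{\mathsf Z})(Y)$ is Hermitian, has norm at most one, and satisfies $2\sin(t\mathcal L_{\mathsf Z})(T_{\mathsf Z})=20\mathcal L_{\mathsf Z}(Y)$. Define $T_{\mathsf X}$ likewise. Scaled by $1/(20D)$, the plans for $T_{\mathsf Z}$ and $T_{\mathsf X}$ together start from an operator at most $I/(2D)\le\rho$ and change it by $\sigma-\rho$. Leaving the rest of $\rho$ in place gives
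\begin{equation}\label{eq:near}
W_\infty^C(\rho,\sigma)\le t/\sqrt M\le30\norm Y/n .
\end{equation}

It remains to find $Y$. For $u,u'\in\{0,1\}^n$, the Pauli string $P\propto\mathsf X^u\mathsf Z^{u'}$ is an eigenvector of $\mathcal L_{\mathsf Z}+\mathcal L_{\mathsf X}$ with eigenvalue
\[
\mu_P=\mu(u)+\mu(u'),\qquad\mu(u)=\frac{4|u|(n+1-|u|)}{n(n+1)},
\]
where $|u|$ is the Hamming weight. So $\mu_P\ge1/n$ for $P\ne I$. Moreover $\mu(u)\ge1/8$ when $n/20\le|u|\le19n/20$, which excludes at most $2D^{0.3}$ strings $u$. Hence at most $4D^{0.6}$ Pauli strings have $\mu_P<1/8$. Let $\Psi$ invert $\mathcal L_{\mathsf Z}+\mathcal L_{\mathsf X}$ on traceless matrices, with $\Psi(I)=0$. For unit $v$ we have $\sum_P\ip v{Pv}^2=D$, so
\[
\norm{\Psi(\proj v)}_2^2=\frac1D\sum_{P\ne I}\frac{\ip v{Pv}^2}{\mu_P^2}\le64+4n^2D^{-0.4}\le C .
\]
By Lemma~\ref{lem:twirl}, $Y=\Psi(\Delta)$ has $\norm Y\le C\norm\Delta$ with probability at least $1-e^{-D}$. The claim follows from~\eqref{eq:near}, the case $\Delta=0$ being trivial.
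\end{proof}

\section{Applications}

\subsection{Results for random quantum states}

With $u_\pm=(1\pm\sqrt\lambda)^2$, define
\[
f(\lambda)=\frac1{2\pi\sqrt\lambda}\int_{u_-}^{u_+}\sqrt{\frac{(u_+-u)(u-u_-)}u}\,du,\qquad\theta(\lambda)=\max\Big\{2\arccos f(\lambda)-\frac\pi2,\,0\Big\}.
\]
Substituting $u=|1+\sqrt\lambda e^{it}|^2$ and expanding gives $f(\lambda)=\sqrt\lambda\,g(\lambda)$ for $\lambda\le1$ and $f(\lambda)=g(1/\lambda)$ for $\lambda\ge1$, where
\[
g(\lambda)={}_2F_1(-\tfrac12,\tfrac12;2;\lambda)=1-\frac\lambda8-\frac{\lambda^2}{64}-\frac{5\lambda^3}{1024}-\cdots .
\]
All nonconstant coefficients are negative, and Gauss's formula gives $g(1)=8/(3\pi)$ and $g'(1)=-2/(3\pi)$. So $-1/4\le g'/g<0$ on $[0,1]$, and $f$ increases strictly from $0$ to $1$. The equation $f(\lambda_*)^2=1/2$ therefore has a unique solution, which lies in $(1/2,1)$. Numerically $\lambda_*\approx0.592$.

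\begin{lemma}\label{lem:induced}
Fix $\epsilon>0$, and let $\rho,\sigma$ be independent induced states in any dimension $D$. Then w.o.p.
\[
\norm{D\rho-I}\le C(\lambda^{-1/2}+\lambda^{-1}),\qquad\tr(D\rho-I)^2\ge\frac1{C\lambda},\qquad|\alpha(\rho)-\arccos f(\lambda)|\le\epsilon,
\]
and, if $\lambda\ge1/2$, also $\norm{\rho-\sigma}_1\ge1/(C\sqrt\lambda)$.
\end{lemma}
\begin{proof}
These estimates are standard, and Appendix~\ref{app:induced} checks that they are uniform in $s$.
\end{proof}

We need one more lower bound, which shows that the distance does not vanish immediately above the threshold.

\begin{prop}\label{prop:middle}
Fix $\epsilon>0$. If $1/2\le\lambda\le1-\epsilon$, then independent induced states satisfy $W_1^C(\rho,\sigma)\ge\epsilon^6/C$ w.o.p.
\end{prop}
\begin{proof}
Let $\Pi$ project onto $\ker\rho$, which has dimension $D'=D-s\in[\epsilon D,s]$. Given $\rho$, we have $\Pi\sigma\Pi=w\sigma'$, where $\sigma'$ is an induced state on $\ker\rho$ and $w\ge\epsilon/2$ w.o.p. Let $O$ be $D'\sigma'-\Pi$ divided by its operator norm. Then $O$ is traceless, its law is unitarily invariant, and $O\rho=0$. Lemma~\ref{lem:induced} for $\sigma'$ gives $\Tr O\sigma\ge\tau$ w.o.p., where $\tau=\epsilon^2/C$.

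Fix $\eta\in(0,1)$. If $V\in\mathcal N_1$ has $\norm{V-I}_2\le\eta^2\sqrt D$, then at most $\eta^2D$ singular values of $V-I$ exceed $\eta$. Apply Lemma~\ref{lem:twirl} to the projector onto their left singular vectors, with $\Psi=\mathrm{id}$. By a union bound, w.o.p.\ all such $V$ satisfy $\norm{(V-I)^\dagger O(V-I)}\le C\eta$.

In any plan $O\psi_j=0$. So if $d_C(\psi_j,\varphi_j)\le\eta^2/2$, the unitary $V$ from Lemma~\ref{lem:net} gives
\[
\ip{\varphi_j}{O\varphi_j}\le\ip{(V-I)\psi_j}{O(V-I)\psi_j}+o(1)\le C\eta+o(1).
\]
This is at most $\tau/2$ when $\eta$ is a small enough constant multiple of $\tau$. Since $\sum_jw_j\ip{\varphi_j}{O\varphi_j}\ge\tau$, the remaining pairs have total weight at least $\tau/2$. Hence $W_1^C\ge\tau\eta^2/4$.
\end{proof}

We can now state our main result.

\begin{thm}\label{thm:main}
Fix $0<\epsilon<1$. Let $\rho,\sigma$ be independent random induced states on $n$ qubits with any environment dimension $s=\lambda D$, and let $q\ge4^n$. With overwhelming probability, the following hold for all $1\le p\le\infty$.
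\begin{enumerate}
\item If $q\le D^{3-\epsilon}$, then
\[
\Big|\frac{W_p^C(\rho,\sigma)}{\sqrt{2q/D}}-\theta(\lambda)\Big|\le\epsilon\quad(p\ge2),\qquad\frac2\pi\theta(\lambda)^2-\epsilon\le\frac{W_p^C(\rho,\sigma)}{\sqrt{2q/D}}\le\theta(\lambda)+\epsilon\quad(p<2).
\]
If $q>D^{3-\epsilon}$ and $\lambda\le\lambda_*-\epsilon$, then $D^{1-\epsilon}\le W_p^C(\rho,\sigma)\le CD$.
\item If $\lambda\ge\lambda_*+\epsilon$, then
\[
\frac1{Cn\sqrt\lambda}\le W_p^C(\rho,\sigma)\le\pi n^{C_0}.
\]
If also $\lambda\le1-\epsilon$, then $W_p^C(\rho,\sigma)\ge\epsilon^6/C$.
\item If $\lambda\ge C$, then
\[
\frac1{Cn\sqrt\lambda}\le W_p^C(\rho,\sigma)\le\frac C{n\sqrt\lambda}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We use monotonicity in $p$ throughout. By Lemma~\ref{lem:induced}, $\Theta(\rho,\sigma)$ is w.o.p.\ within any fixed tolerance of $2\arccos f(\lambda)-\pi/2$, which is strictly decreasing in $\lambda$ and vanishes at $\lambda_*$.

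Let $q\le D^{3-\epsilon}$. Conditioning on $\rho$ and on the spectrum of $\sigma$, Proposition~\ref{prop:lower} with a smaller $\epsilon$ gives the lower bounds of part 1 whenever they are positive. For the upper bound choose $\lambda_0>0$ with $\theta(\lambda_0)\ge\pi/2-\epsilon$. If $\lambda\le\lambda_0$, it follows from~\eqref{eq:basic}. If $\lambda>\lambda_0$, then Lemma~\ref{lem:induced} gives $\rho,\sigma\le L(\epsilon)I/D$, and Proposition~\ref{prop:upper}(2) applies.

For $q>D^{3-\epsilon}$, note that $d_C$ is nondecreasing in $q$. The case $q=D^{3-\epsilon}$, with a smaller tolerance, bounds $W_1^C$ below by $D^{1-\epsilon/2}$ times a positive constant depending on $\epsilon$. The upper bound is~\eqref{eq:basic}.

The upper bound of part 2 is Proposition~\ref{prop:upper}(1). By~\eqref{eq:basic} we have $d_C(\psi,\varphi)\ge\norm{\proj\psi-\proj\varphi}_1/(6n)$, so $W_1^C(\rho,\sigma)\ge\norm{\rho-\sigma}_1/(6n)$. Lemma~\ref{lem:induced} and Proposition~\ref{prop:middle} then give the lower bounds of parts 2 and 3.

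Finally, for $\lambda\ge C$, Lemma~\ref{lem:induced} gives $\rho\ge I/(2D)$ and $D\norm{\sigma-\rho}=O(\lambda^{-1/2})$, and Proposition~\ref{prop:near} completes part 3.
\end{proof}

In the parametrisation of~\cite{BSF}, the theorem reads as follows.

\begin{cor}
Let $s=\lceil2^{cn}\rceil$ for a fixed $c\ge0$, and let $1\le p\le\infty$. The following hold with probability tending to one and in expectation.
\begin{enumerate}
\item If $c<1$, then $W_p^C(\rho,\sigma)=(1+o(1))\,\pi\sqrt{q/2^{n+1}}$ when $q\le2^{(3-\epsilon)n}$ for a fixed $\epsilon>0$, and $W_p^C(\rho,\sigma)=2^{(1-o(1))n}$ when $q\ge2^{3n}$.
\item If $c=1$, then $1/(Cn)\le W_p^C(\rho,\sigma)\le Cn^{C_0}$.
\item If $c>1$, then $W_p^C(\rho,\sigma)$ is within an absolute constant factor of $2^{-(c-1)n/2}/n$.
\end{enumerate}
\end{cor}
\begin{proof}
Use $\theta(\lambda)\to\pi/2$ as $\lambda\to0$, and $\lambda_*<1$. The exceptional event contributes at most $CDe^{-\gamma D}$ to the expectation.
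\end{proof}

Since $\lambda_*>1/2$, removing a single environment qubit at $c=1$ already makes the distance at least $2^{n/2}/C$.

The gap $1<c\le3$ left in~\cite{BSF} for $W_p^H$, the distance built from the norm of~\cite{DMTL}, also closes. On pure states that norm lies between the trace distance and $n\angle$. Lemma~\ref{lem:flat} with $X=\sqrt\rho$ and $Y=\sqrt\sigma$, together with Lemma~\ref{lem:induced}, therefore gives $1/(C\sqrt\lambda)\le W_p^H(\rho,\sigma)\le Cn/\sqrt\lambda$ w.o.p.\ for $\lambda\ge1$.

\subsection{Operational interpretation in terms of classical-quantum sources}

As observed in~\cite{BSF}, a plan is a pair of sources which share a classical control and have average outputs $\rho$ and $\sigma$. Our threshold can then be stated without Riemannian geometry. For $\lambda\ge\lambda_*+\epsilon$, Proposition~\ref{prop:upper} gives w.o.p.\ two such sources whose outputs are always related exactly by a circuit of $n^{C_0}$ gates. For $\lambda\le\lambda_*-\epsilon$, w.o.p.\ every such pair of sources needs at least $D^{1-\epsilon}/\pi$ gates on average, because a gate has length at most $\pi$ for every $q$. This is nearly the worst possible, since $CD$ gates always suffice.

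\section{Conclusion}

We have shown that the complexity distance between random induced states collapses when their fidelity with the maximally mixed state passes $1/2$. Away from this point we have determined its exponential rate for every environment size, order and penalty.

Three finer questions remain open. For $\lambda$ between $\lambda_*$ and a large constant, our bounds differ by a polynomial factor. The distance is bounded below for $\lambda<1$ and is of order $1/n$ for large constant $\lambda$, so a second change of behaviour must occur in this range. We have also not found the width of the window around $\lambda_*$, or the leading constant for $p<2$ when $0<\lambda<\lambda_*$.

\appendix
\section{Auxiliary proofs}

\subsection{Proof of Lemma~\ref{lem:edge} on randomly rotated sums}\label{app:edge}

We start in the reduced free product of two copies $\mathcal A_1,\mathcal A_2$ of $\mathbb C^m$ with uniform trace $\tau$. It acts on the Hilbert space spanned by the alternating words in centred elements, including the empty word. Let $\mathcal F_i$ be the closed span of the words which do not begin in $\mathcal A_i$, and let $e_i$ project onto it. Then $e_1+e_2\ge1$.

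The whole space factorises as $L^2(\mathcal A_i)\otimes\mathcal F_i$, with $\mathcal A_i$ acting on the first factor and $e_i=\proj1\otimes I$. For positive invertible $a_i\in\mathcal A_i$, the Cauchy--Schwarz inequality $|\tau(\xi)|^2\le\tau(a_i^{-1})\tau(\xi^*a_i\xi)$ says that $e_i\le\tau(a_i^{-1})a_i$. Therefore
\begin{equation}\label{eq:free}
\tau(a_1^{-1})\,a_1+\tau(a_2^{-1})\,a_2\ge1 .
\end{equation}

Now put $\eta=\delta/4$ and fix a power of two $m\ge\eta^{-2}$. The eigenvalues of $(A+\eta)^{-1}$ lie in $(0,1/\eta]$. Sort them into $m$ consecutive blocks of equal size, and replace each by the maximum of its block, rounded up to a multiple of $\eta$. Call the resulting matrix $\hat A^{-1}$. Then $\hat A\le A+\eta$, $\norm{\hat A}\le1/\eta$, and
\[
\tr\hat A^{-1}\le1-\delta+\frac1{m\eta}+\eta\le1-2\eta .
\]
Moreover, $\hat A$ is unitarily equivalent to $a_1\otimes I_{D/m}$, with $a_1$ in a finite list depending only on $\delta$. Define $\hat B$ in the same way.

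By (R3), \eqref{eq:free} and bounded convergence, the mean of the least eigenvalue of $\hat A+\hat B_U$ is at least $(1-2\eta)^{-1}-o(1)\ge1+2\eta+2\eta^2$. This eigenvalue is $2/\eta$-Lipschitz in $U$, so by (R1) it is at least $1+2\eta$ w.o.p. Subtracting $2\eta$ gives $A+B_U\ge I$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:key} on transport by short circuits}\label{app:key}

Write $\tr x=\cos\alpha$ and $\tr y=\cos\beta$, and put $F_a=\cos^2\alpha$ and $F_b=\cos^2\beta$. Then
\[
\zeta:=F_a+F_b-1=\cos(\alpha+\beta)\cos(\alpha-\beta)\ge\zeta_0:=\sin^2\epsilon .
\]
Let $a=x/\cos\alpha$ and $b=y/\cos\beta$, so that $\tr a=\tr b=1$, $\tr a^2=1/F_a$ and $\tr b^2=1/F_b$. After replacing $L$ by $L/\sin\epsilon$ we have $0\le a,b\le L$. Define
\[
N=I-(a-I)(b_U-I).
\]
When $a,b$ are invertible, $N=a(a^{-1}+b_U^{-1}-I)b_U$. So $b_UN^{-1}a$ is Hermitian whenever $N$ is invertible, and by continuity this remains true for singular $a,b$. This factorisation is the one behind Haagerup's treatment of the $R$-transform~\cite{Haa}. We set
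\[
R=\sqrt{\zeta/F_a}\;(N^\dagger)^{-1}b_U,\qquad S=\sqrt{\zeta/F_b}\;UN^{-1}a .
\]
Then $UxR=\sqrt\zeta\,Ua(N^\dagger)^{-1}b_U=\sqrt\zeta\,Ub_UN^{-1}a=yS$. It remains to choose the law of $U$ and prove~\eqref{eq:key}.

\medskip\noindent\emph{Step 1: for Haar $U$, $\norm{N^{-1}}\le\Gamma$ w.o.p., where $\Gamma=\Gamma(\epsilon,L)\ge2$.}
Suppose first that $a,b$ are invertible. For $t=\zeta_0/(6L^3)$, a geometric series gives
\[
\tr(a^{-1}-tF_a)^{-1}\le1+t+2L^3t^2,
\]
and likewise for $b$. Apply Lemma~\ref{lem:edge} to $a^{-1}-tF_a$ and $b^{-1}-tF_b$, both multiplied by $1+t+3L^3t^2$. We obtain w.o.p.
\begin{equation}\label{eq:gap1}
a^{-1}+b_U^{-1}\ge t(1+\zeta)+1-t-3L^3t^2\ge1+\frac{\zeta_0^2}{12L^3}.
\end{equation}

Next take $t=\zeta_0/8$. By Cauchy--Schwarz, $\tr[a(a+t)^{-1}]\ge1/\tr[a(a+t)]\ge F_a-t$, so $\tr(1+a/t)^{-1}\le1-F_a+t$. Apply Lemma~\ref{lem:edge} to $(1-F_a+2t)(1+a/t)$ and its analogue for $b$. This gives $1\le1-\zeta+4t+\frac2t(a+b_U)$ w.o.p., and hence
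\begin{equation}\label{eq:gap2}
\Sigma:=a+b_U\ge\zeta_0^2/32 .
\end{equation}

Let $T=(a^{-1}+b_U^{-1})^{-1}=b_U\Sigma^{-1}a$. Then
\[
N^{-1}=b_U^{-1}\big(T+T(I-T)^{-1}T\big)a^{-1}=\Sigma^{-1}+\Sigma^{-1}a(I-T)^{-1}b_U\Sigma^{-1},
\]
and \eqref{eq:gap1} and \eqref{eq:gap2} bound this in terms of $\epsilon$ and $L$.

For singular $a,b$, apply the above to $(1-h)a+hI$ and $(1-h)b+hI$, which only increases $F_a$ and $F_b$. The constants do not depend on $h$ and the least singular value of $N$ is continuous, so we may let $h\to0$.

\medskip\noindent\emph{Step 2: passing to the design.}
We use the moment method, as in~\cite{Low}. Let $\Lambda=(1+L^2)^2\ge\norm N^2$ and $P(U)=\Tr[(I-N^\dagger N/\Lambda)^{n^2}]\ge0$. Every monomial of $P$ is of the kind in (R4), and the absolute values of the coefficients sum to $2^{O(n^3)}$. So Step 1 gives
\[
\E_\nu P\le D\Big(1-\frac1{\Lambda\Gamma^2}\Big)^{n^2}+De^{-\gamma D}+2^{O(n^3)-n^4}.
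\]
If $N$ has a singular value below $1/(2\Gamma)$, then $P\ge(1-1/(4\Lambda\Gamma^2))^{n^2}$. By Markov's inequality this has $\nu$-probability $o(1)$. We take the law of $U$ to be $\nu$ conditioned on $\norm{N^{-1}}\le2\Gamma$.

\medskip\noindent\emph{Step 3: alternating words give nearly orthogonal vectors.}
Let $c_k=b_U-I$ for odd $k$ and $c_k=a-I$ for even $k$. For a unit vector $v$, put $v_k=c_k\cdots c_1v$ and $r_k=\prod_{i\le k}\tr c_i^2$, with $v_0=v$ and $r_0=1$. We claim that, for fixed $j,k$ and Haar $U$,
\begin{equation}\label{eq:orth}
\E\big|\ip{v_j}{v_k}-\delta_{jk}r_k\big|^2=O(1/D).
\end{equation}

To see this, consider $\omega=\ip{v'}{(B_1)_UA_1\cdots A_{m-1}(B_m)_Uv}$, where $m\ge1$ is fixed, $v'$ is a deterministic bounded vector, and the $2m-1$ matrices are deterministic, bounded and traceless. Apply (R2) with $A_m=|v\rangle\langle v'|$. In a nonzero term, the trace containing $A_m$ is $O(1)$. Every other trace is $O(D)$ and contains at least two letters, so there are at most $m-1$ of them. Thus $\E\omega=O(1/D)$. Since $\omega$ is $O(1)$-Lipschitz, (R1) gives $\E|\omega|^2=O(1/D)$.

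If exactly one of $j,k$ is zero, or if they have opposite parities, then $\ip{v_j}{v_k}$ has the form of $\omega$. If $j,k\ge1$ have the same parity, split $c_jc_k=c_k^2$ into $\tr c_k^2$ and a traceless part. This writes $\ip{v_j}{v_k}$ as $\tr c_k^2\,\ip{v_{j-1}}{v_{k-1}}$ plus a term of the form of $\omega$, and \eqref{eq:orth} follows by induction. By (R4) and Step 2, it also holds for our chosen law of $U$.

\medskip\noindent\emph{Step 4: the marginals.}
We have $\tr c_1^2=\tan^2\beta$, $\tr c_2^2=\tan^2\alpha$ and $\tan^2\alpha\tan^2\beta=1-\zeta/(F_aF_b)\le1-\zeta_0$. Hence $r_{2K}\le(1-\zeta_0)^K$ and
\[
\sum_{k\ge0}r_k=\frac{1+\tan^2\beta}{1-\tan^2\alpha\tan^2\beta}=\frac{F_a}\zeta .
\]
Since $N=I-c_2c_1$ and $b_U=I+c_1$, for every $K$ we have
\[
b_UN^{-1}v=\sum_{k<2K}v_k+b_UN^{-1}v_{2K}.
\]
The left side has norm at most $2L\Gamma$, and the last term has norm at most $2L\Gamma\norm{v_{2K}}$. Using~\eqref{eq:orth}, and letting first $n$ and then $K$ tend to infinity, we find that $\norm{b_UN^{-1}v}^2-F_a/\zeta\to0$ in $L^1$, uniformly in $x,y,v$. This is the first half of~\eqref{eq:key}.

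Finally, $US^\dagger$ is obtained from $R^\dagger$ by replacing $(a,b,U)$ with $(b,a,U^\dagger)$. This replacement preserves the Haar measure, the property (R4) and the singular values of $N$, so the second half follows in the same way. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:induced} on induced states}\label{app:induced}

By (R1), w.o.p.\ $|\norm G_2^2-Ds|\le D\sqrt s/2$ and $\norm{GG^\dagger-sI}\le C(\sqrt{Ds}+D)$. This gives the first estimate.

For the second, split the rows of $G$ as evenly as possible into $G_1$ and $G_2$. Given $G_2$, the function $\norm{G_1G_2^\dagger}_2$ is $\norm{G_2}_2$-Lipschitz in $G_1$ and has mean square at least $\lfloor D/2\rfloor\norm{G_2}_2^2$. So w.o.p.\ $\norm{G_1G_2^\dagger}_2^2\ge D^2s/C$. Since $DG_1G_2^\dagger/\norm G_2^2$ is an off-diagonal block of $D\rho-I$, we get $\tr(D\rho-I)^2\ge1/(C\lambda)$.

For the third, write $\rho=XX^\dagger$ with $X$ uniform on the unit sphere of $\mathbb C^{Ds}$. Then $\cos\alpha(\rho)=\norm X_1/\sqrt D$ is $1$-Lipschitz. By (R1) and the uniform continuity of $\arccos$, it suffices to show that $\E\cos\alpha(\rho)-f(\lambda)\to0$ uniformly in $s$. We may check this along sequences on which $\lambda$ converges in $[0,\infty]$. If $\lambda\to0$, both terms are at most $\sqrt\lambda$. If $\lambda\to\infty$, both tend to one, by the first estimate. Otherwise the claim is the Marchenko--Pastur law.

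For the last, put $O=D\rho-I$, so that $\Tr O\rho=\tr O^2$. Given $\rho$, the function $\Tr O\sigma$ has mean zero and is $2\norm O$-Lipschitz on the sphere of $\mathbb C^{Ds}$. So it is at most $\norm O/\sqrt s$ w.o.p. For $\lambda\ge1/2$, the first two estimates then give
\[
\norm{\rho-\sigma}_1\ge\frac{\tr O^2}{\norm O}-\frac1{\sqrt s}\ge\frac1{\sqrt\lambda}\Big(\frac1C-\frac1{\sqrt D}\Big),
\]
as required. \hfill$\square$

\end{document}
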